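# Moderate Deviations Are Necessary and Sufficient for Optimal Nonparametric Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an optimal exponentially accurate confidence interval exists in the nonparametric i.i.d. model. The error probability must decay like $e^{-rb_T}$, where $1\ll b_T\ll T$. An interval is minimal if every competitor with the same guarantee eventually contains it, up to an error $o(\sqrt{b_T/T})$. We prove that uniformly minimal intervals exist for all stochastic programs generated by a convex symmetric class of bounded losses if and only if the empirical measure converges uniformly faster than $\sqrt{b_T/T}$ in the norm of that class. This is the uniform form of the classical condition for a moderate deviation principle, and the equivalence also holds locally.

Under this condition, a data-driven widening of the interval of Ganguly and Sutter is minimal for every Lipschitz functional. Without it, there is a single stochastic program for which no interval is minimal. For Lipschitz losses on $[0,1]^n$, the critical speed is $\log T$ if $n=2$ and $T^{1-2/n}$ if $n\ge3$. Necessity rests on a finite-sample lower bound with no logarithmic loss: near any distribution, some optimal value is as hard to estimate as all expected losses at once. Its proof prunes a generic chaining tree at random.

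## 1. Introduction

A model fitted to data is frequently used through a single number. The leading case in this paper is the optimal value of a stochastic program,
$$J(\theta)=\inf_{z\in\mathcal Z}\mathbb E_\theta[\ell(X,z)],$$
where the law $\theta$ of $X$ is unknown and $T$ independent observations are available. When a wrong assessment is costly, one wants a confidence interval (CI) that fails with probability about $e^{-rb_T}$, for a rate $r>0$ and a speed $1\ll b_T\ll T$. The natural length of such an interval is $1/a_T$, where $a_T=\sqrt{T/b_T}$.

Ganguly and Sutter [14] gave a general construction. They assume that an estimator satisfies a moderate deviation principle (MDP), and they optimize $J$ over the parameters under which the observed deviation has rate at most $r$. The resulting interval is minimal among equicontinuous functions of the same estimator, after inflation by any factor $o(a_T)$. This comparison stops short of the scale of the interval itself. Moreover, the MDP can fail in the nonparametric model, and one may wonder whether another method would dispense with it.

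We ask for the following two properties.

1. *Exponential accuracy.* The error probability is at most $e^{-(r-o(1))b_T}$, uniformly in $\theta$.
2. *Minimality at the natural scale.* Every exponentially accurate interval, however it uses the data, contains ours up to $o(1/a_T)$ with probability tending to one.

The second property is demanding, because a competitor may be designed to be short at one particular $\theta$.

Let $\mathcal F$ be the class of losses, $\widehat\theta_T$ the empirical measure, and
$$\|\nu\|=\sup_{f\in\mathcal F}\Big|\int f\,d\nu\Big|,\qquad V_T(\theta)=\mathbb E_\theta\|\widehat\theta_T-\theta\|.$$
The condition $a_TV_T(\theta)\to0$ is the classical criterion for the MDP of $\widehat\theta_T$ in this norm [17, 30]. For the Kantorovich–Rubinstein norm, see [14, Lemma 3.12 and Theorem 5.4]. Our main result, Theorem 3.5, is that **the locally uniform form of this condition is necessary and sufficient for optimal intervals to exist for all programs with losses in $\mathcal F$**. The same condition settles, in this model, the question in [14, Section 6] of pairing a decision with an optimal guarantee on its cost.

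The main work is in the necessity. Slow convergence of $\widehat\theta_T$ says only that one estimator is poor for a whole class of expectations. We have to deduce that every estimator is poor for one number. Theorem 3.8 does this for an arbitrary class and an arbitrary distribution, with universal constants.

**Further related work.** The search for a least conservative bound under an exponential guarantee goes back to [29], at speed $T$. Bennouna and Van Parys [4] obtain sharp constants at moderate speeds, on finite sample spaces and within a regular class of predictors. For a mean, sharp optimality is studied by Deep, Bassamboo and Juneja [10]. Ming et al. [21] prove moderate deviation optimality among all valid intervals for a bounded mean. Our sufficiency proof extends these sharp comparisons to nonsmooth functionals on general spaces. It combines familiar ingredients: change of measure, the variance expansion of divergence balls [12], and empirical Rademacher bounds [3].

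On the side of lower bounds, Liang [19] and Niles-Weed and Rigollet [24] show, up to logarithmic factors, that certain distances are as hard to estimate as the distribution itself. Nemirovski [23] and Koltchinskii and Zhilova [16] construct hardest functionals in Gaussian models with Hilbert geometry. The extension to general norms is left open in [16]. Our argument combines Talagrand's majorizing measure theorem for exponential variables [27], Wyner's soft covering idea [31] in its layered form (cf. [9]), and the use of hypercontractivity to limit the flow of information [1].

**Structure:** Section 2 explains why standard arguments do not answer the question. Section 3 states the results and Section 4 proves them. Section 5 computes critical speeds, and Section 6 treats decisions. Appendix A lists the published results we use, and Appendix B contains an auxiliary proof.

**Notation:** We write $\mu f=\int f\,d\mu$ and $\sigma_\mu(f)^2=\mu f^2-(\mu f)^2$. The symbols $\zeta_i$ denote independent uniform signs, independent of everything else. Total variation distance, with values in $[0,1]$, is denoted by $\mathrm{TV}$. The relation $x_T\ll y_T$ means $x_T/y_T\to0$.

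## 2. Discussion of standard approaches to optimality

**Limitation of small inflation factors.** The intervals of [14] have length $O(1/a_T)$, so inflation by $o(a_T)$ cannot distinguish the interval built with rate $r$ from the one built with rate $100r$. We therefore use the factor $a_T$ itself.

**Limitation of pointwise accuracy.** At this scale, accuracy has to be uniform in $\theta$. Indeed, fix $\theta_0$ with $V_T(\theta_0)\to0$, and replace an accurate interval by $\{J(\theta_0)\}$ whenever $\|\widehat\theta_T-\theta_0\|\le V_T(\theta_0)^{1/2}$. By Hoeffding's inequality, this Hodges-type modification remains accurate at each fixed parameter. Yet under $\theta_0$ it has length zero with probability tending to one.

**Limitation of the usual lower bounds.** Two-point arguments only detect the scale $1/a_T$, whatever the size of $\mathcal F$. Failure of uniform convergence is not enough either, since a particular optimal value can be much easier to estimate than the objective function [15]. Finally, a lower bound with a logarithmic loss may miss the phenomenon altogether, as the next example shows.

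**Example 1 (Lipschitz losses in the plane).** Let the data lie in $[0,1]^2$, and let $\mathcal F$ consist of the $1$-Lipschitz functions bounded by one. Then $\sup_\theta V_T(\theta)\asymp\sqrt{\log T/T}$. We will see that every program has a uniformly minimal interval at error level $\exp(-\log T\log\log T)$. On the other hand, there is one program that has no such interval at any polynomial error level $T^{-r}$.

## 3. Mathematical framework, problem description and main results

Let $\Theta$ be the set of all probability measures on a measurable space $\mathcal S$. Under $\mathbb P_\theta$, the observations $X_1,X_2,\dots$ are independent with law $\theta$. We fix $r>0$ and $1\ll b_T\ll T$.

**Assumption 3.1.** The class $\mathcal F$ is a nonempty set of measurable functions $\mathcal S\to[-1,1]$ with the following properties.

(i) It is convex, symmetric, and separable in the supremum norm.

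(ii) For each $\eta>0$ there is $M(\eta)<\infty$ such that, for every $\mu\in\Theta$, the class is covered by $M(\eta)$ balls of radius $\eta$ in $L^2(\mu)$ with centres in $\mathcal F$.

Passing to the symmetric convex hull of a class changes neither $\|\cdot\|$ nor $V_T$. Part (ii) imposes no rate on $M(\eta)$.

We call $J:\Theta\to\mathbb R$ *Lipschitz* if $|J(\theta)-J(\theta')|\le\|\theta-\theta'\|$. An *$\mathcal F$-program* is a functional
$$J(\theta)=\inf_{z\in\mathcal Z}J(\theta,z),\qquad J(\theta,z)=c_z+\theta f_z,$$
with $\mathcal Z$ countable, $f_z\in\mathcal F$, and bounded deterministic costs $c_z$. Every $\mathcal F$-program is Lipschitz.

**Definition 3.2 (Exponentially accurate).** Let $L_T,U_T$ be measurable functions of $X_1,\dots,X_T$ with values in $[-\infty,\infty]$. The interval $[L_T,U_T]$ is *exponentially accurate* for $J$ if
$$\limsup_{T\to\infty}\frac1{b_T}\log\sup_{\theta\in\Theta}\mathbb P_\theta\big(J(\theta)\notin[L_T,U_T]\big)\le-r.$$

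**Definition 3.3 (Minimal).** An exponentially accurate interval $[L_T,U_T]$ is *minimal along* a sequence $\{\theta_T\}\subset\Theta$ if, for every exponentially accurate $[L'_T,U'_T]$ and every $\eta>0$,
$$\mathbb P_{\theta_T}\big(L_T\ge L'_T-\eta/a_T,\ \ U_T\le U'_T+\eta/a_T\big)\longrightarrow1.$$

Constant sequences give pointwise minimality. Minimality along all sequences is minimality uniformly over $\Theta$. To cover intermediate cases, call $\{\theta_T\}$ *local to* a nonempty set $\Theta_0\subset\Theta$ if $\inf_{\theta\in\Theta_0}\|\theta_T-\theta\|=O(1/a_T)$.

**Problem 3.4.** For which $\mathcal F$, $\Theta_0$ and $\{b_T\}$ does every $\mathcal F$-program admit an interval that is minimal along all sequences local to $\Theta_0$?

The answer involves the *moderate deviation condition*
$$a_TV_T(\theta_T)\longrightarrow0.\tag{MD}$$
By bounded differences, $\|\widehat\theta_T-\theta_T\|$ has variance at most $1/T$. Hence (MD) is equivalent to $a_T\|\widehat\theta_T-\theta_T\|\to0$ in $\mathbb P_{\theta_T}$-probability.

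### 3.1. Construction of the interval

Put $\varepsilon_T=\sqrt{2r}/a_T$ and
$$\mathcal B_T(\mu)=\Big\{Q\in\Theta:\ \mu\ll Q,\ \int\Big(\frac{d\mu}{dQ}-1\Big)^2dQ\le\varepsilon_T^2\Big\}.$$
Let $\underline J_T(\mu)$ and $\overline J_T(\mu)$ be the infimum and the supremum of $J$ over $\mathcal B_T(\mu)$. These are the endpoint functions of [14, Section 5.3], with no fattening. We widen them by an observable amount:
$$\widehat R_T=\mathbb E_\zeta\sup_{f\in\mathcal F}\frac1T\sum_{t=1}^T\zeta_tf(X_t),\qquad \widehat\delta_T=10\widehat R_T+3T^{-1/2}+21\varepsilon_T^{3/2},$$
$$\mathcal I_T^\star=[L_T^\star,U_T^\star]=\big[\underline J_T(\widehat\theta_T)-\widehat\delta_T,\ \overline J_T(\widehat\theta_T)+\widehat\delta_T\big].$$
Throughout, $T$ is large enough that $rb_T\ge1$ and $\varepsilon_T<1/2$. We assume that these endpoints are measurable. This is automatic when $\mathcal F$ is totally bounded in the supremum norm, as in Section 5.

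### 3.2. Main results

**Theorem 3.5 (Existence of minimal intervals).** *Suppose that Assumption 3.1 holds, and let $\Theta_0\subset\Theta$ be nonempty. The following are equivalent.*

*(a) Condition (MD) holds along every sequence local to $\Theta_0$.*

*(b) For every Lipschitz $J$, the interval $\mathcal I_T^\star$ is minimal along every sequence local to $\Theta_0$.*

*(c) Every $\mathcal F$-program has an exponentially accurate interval that is minimal along every sequence local to $\Theta_0$.*

Both directions hold in a more precise form. Below, $c$ and $C_0$ are positive universal constants.

**Theorem 3.6 (Sufficiency).** *Suppose that Assumption 3.1(i) holds and that $J$ is Lipschitz.*

*(i) For every $\theta$, we have $\mathbb P_\theta(J(\theta)\notin\mathcal I_T^\star)\le e^{-rb_T}$.*

*(ii) For every exponentially accurate $[L_T,U_T]$, every sequence $\{\theta_T\}$ and every $\eta>0$,*
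$$\mathbb P_{\theta_T}\big(L_T\le\underline J_T(\theta_T)+\eta/a_T,\ \ U_T\ge\overline J_T(\theta_T)-\eta/a_T\big)\to1.$$

*(iii) If $\{\theta_T\}$ satisfies (MD), then $a_T(L_T^\star-\underline J_T(\theta_T))$ and $a_T(U_T^\star-\overline J_T(\theta_T))$ tend to zero in probability. Thus $\mathcal I_T^\star$ is minimal along $\{\theta_T\}$.*

**Theorem 3.7 (Necessity).** *Suppose that Assumption 3.1 holds. Let $\{\theta_T\}\subset\Theta$ and $0\le v_T\le V_T(\theta_T)$, with $\limsup_T a_Tv_T>0$. There are an $\mathcal F$-program $J$ and integers $T_k\uparrow\infty$, not depending on $r$, such that $\inf_ka_{T_k}v_{T_k}>0$ and the following holds.*

*For every exponentially accurate $[L_T,U_T]$, there are an exponentially accurate $[L'_T,U'_T]$ and parameters $\theta'_T$ with $\|\theta'_T-\theta_T\|\le v_T$ such that*
$$\liminf_{k\to\infty}\mathbb P_{\theta'_{T_k}}\big(U_{T_k}>U'_{T_k}+c\,v_{T_k}\big)\ge\tfrac12.$$

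When $a_TV_T(\theta_T)$ is unbounded, the choice $v_T=V_T(\theta_T)$ shows that every interval loses by an unbounded multiple of the natural length. The source of this obstruction is a finite-sample fact.

**Theorem 3.8 (Hardness of one optimal value).** *Suppose that Assumption 3.1(i) holds. Let $\theta\in\Theta$ and $T\ge1$ satisfy $V_T(\theta)\ge C_0/\sqrt T$. There is an $\mathcal F$-program $J$ with finitely many decisions such that every estimator $\widehat J$ based on $T$ observations satisfies*
$$\sup_{Q:\ \|Q-\theta\|\le V_T(\theta)}\mathbb P_Q\big(|\widehat J-J(Q)|\ge cV_T(\theta)\big)\ge\tfrac14.$$

**Remark 3.9.** The plug-in estimator satisfies $\mathbb E_Q|J(\widehat\theta_T)-J(Q)|\le V_T(Q)$ for every Lipschitz $J$. Hence the minimax risk of the hardest $\mathcal F$-program equals $\sup_\theta V_T(\theta)$ up to universal constants, whenever this supremum exceeds $C_0/\sqrt T$.

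## 4. Preparation and proofs of main results

**Proof roadmap.**

- Lemmas 4.1–4.3 give sufficiency. The set $\mathcal B_T(\mu)$ is described, up to negligible errors, by standard deviations. Its elements are close to bounded tilts of $\mu$, which no accurate interval can exclude.
- Lemma 4.5 is the main step towards necessity. We keep a small random part of a chaining tree. The maximum over the surviving leaves is small for typical weights, but large for weights whose maximizer survives. Noisy observations of the weights cannot tell these cases apart.
- Proposition 4.7 turns the weights into distributions near $\theta$. The proof of Theorem 3.7 then combines the programs obtained at different sample sizes into one.

For $\mu\in\Theta$ and $\eta\in(0,1)$, let
$$\mathcal H_\eta(\mu)=\{h:\ \mu h=0,\ \mu h^2\le(1-\eta)^2,\ |h|\le2/\eta\}.$$
For every $f\in\mathcal F$,
$$\max_{h\in\mathcal H_\eta(\mu)}\mu(hf)\ge\sigma_\mu(f)-\eta.\tag{4.1}$$
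To see this, take $h=(1-\eta)(f-\mu f)/\sigma_\mu(f)$ if $\sigma_\mu(f)\ge\eta$, and $h=0$ otherwise.

**Lemma 4.1 (Shape of $\mathcal B_T$).** *Write $\varepsilon=\varepsilon_T$, and let $\mu,Q\in\Theta$.*

*(a) If $Q\in\mathcal B_T(\mu)$, then $(Q-\mu)f\le\varepsilon\sigma_\mu(f)+2\varepsilon^{3/2}$ for all $f\in\mathcal F$.*

*(b) Suppose that $(Q-\mu)f\le\varepsilon\sigma_\mu(f)+\delta$ for all $f\in\mathcal F$, and let $\sqrt{2\varepsilon}\le\eta<1$. Then there is $h\in\mathcal H_\eta(\mu)$ such that $Q'=(1+\varepsilon h)\mu$ belongs to $\mathcal B_T(\mu)$ and $\|Q-Q'\|\le\delta+\eta\varepsilon$.*

*Proof.* (a) By Cauchy–Schwarz, $|(Q-\mu)g|\le\varepsilon\sigma_Q(g)$ for bounded $g$. Taking $g=(f-\mu f)^2\in[0,4]$ gives $\sigma_Q(f)^2\le\sigma_\mu(f)^2+2\varepsilon$. Now take $g=f$.

(b) The set $\mathcal H_\eta(\mu)$ is convex and weakly compact in $L^2(\mu)$. The expression $(Q-\mu)f-\varepsilon\mu(hf)$ is affine and continuous in each of $h$ and $f$. The minimax theorem [26] and (4.1) give
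$$\min_h\sup_f\{(Q-\mu)f-\varepsilon\mu(hf)\}=\sup_f\min_h\{(Q-\mu)f-\varepsilon\mu(hf)\}\le\delta+\eta\varepsilon.$$
A minimizer satisfies $1+\varepsilon h\ge1-\eta$. Thus $Q'\in\Theta$, and
$$\int\Big(\frac{d\mu}{dQ'}-1\Big)^2dQ'=\mu\Big[\frac{\varepsilon^2h^2}{1+\varepsilon h}\Big]\le(1-\eta)\varepsilon^2.\qquad\square$$

Under $\mathbb P_\theta$, put $R=\mathbb E_\theta\widehat R_T$ and $D_T=\sup_f|(\widehat\theta_T-\theta)f^2|+2\|\widehat\theta_T-\theta\|$. Then $|\sigma_\theta(f)-\sigma_{\widehat\theta_T}(f)|\le\sqrt{D_T}$ for all $f\in\mathcal F$. Symmetrization and contraction, stated in (A1) of Appendix A, give
$$V_T(\theta)\le2R,\qquad R\le2V_T(\theta)+T^{-1/2},\qquad \mathbb E_\theta D_T\le12R.\tag{4.2}$$

**Lemma 4.2 (Deviation bound).** *For every $\theta$, with $\mathbb P_\theta$-probability at least $1-e^{-rb_T}$, all $f\in\mathcal F$ satisfy*
$$|(\theta-\widehat\theta_T)f|\le\varepsilon_T\sigma_{\widehat\theta_T}(f)+10\widehat R_T+3T^{-1/2}+19\varepsilon_T^{3/2}.$$

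*Proof.* Let $\varepsilon=\varepsilon_T$, $V=V_T(\theta)$, $\beta=rb_T$, $m=\lceil\sqrt\beta\rceil$ and $y=\beta+2\sqrt\beta$. Then $\varepsilon^2=2\beta/T$, $\sqrt y\le\sqrt\beta+1$, $y\le3\beta$ and $(m+2)e^{-y}\le e^{-\beta}$.

For $s\in\{1/m,2/m,\dots,1\}$, apply Bousquet's inequality (A2) to the functions $(\theta f-f)/2$ with $\sigma_\theta(f)\le s$. Outside an event of probability $e^{-y}$, all these $f$ satisfy
$$(\theta-\widehat\theta_T)f\le V+\sqrt{\frac{2y(s^2+4V)}T}+\frac{2y}{3T}\le s\sqrt{\frac{2y}T}+2V+\frac{8y}{3T}.$$
For each $f$, choose the smallest admissible $s$. Outside an event of probability $me^{-y}$, we obtain
$$(\theta-\widehat\theta_T)f\le\varepsilon\sigma_\theta(f)+4R+3T^{-1/2}+4\varepsilon^2\qquad(f\in\mathcal F).\tag{4.3}$$

Changing one observation changes $D_T$ by at most $5/T$. By (A3) and (4.2), each of the bounds
$$D_T\le12R+5\varepsilon,\qquad R\le2\widehat R_T+3\varepsilon^2$$
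fails with probability at most $e^{-y}$. The first gives
$$\varepsilon\sigma_\theta(f)\le\varepsilon\sigma_{\widehat\theta_T}(f)+R+3\varepsilon^2+3\varepsilon^{3/2}.$$
Insert this and the second bound in (4.3), and use $22\varepsilon^2\le16\varepsilon^{3/2}$. Symmetry of $\mathcal F$ supplies the absolute value. $\square$

**Lemma 4.3 (Change of measure).** *Fix $\eta\in(0,1)$. Let $h_T\in\mathcal H_\eta(\theta_T)$ and $Q_T=(1+\varepsilon_Th_T)\theta_T$. If events $A_T$ determined by the first $T$ observations satisfy $\limsup_T b_T^{-1}\log\mathbb P_{Q_T}(A_T)\le-r$, then $\mathbb P_{\theta_T}(A_T)\to0$.*

*Proof.* Under $\mathbb P_{\theta_T}$, the log-likelihood ratio $\Gamma_T=-\sum_{t\le T}\log(1+\varepsilon_Th_T(X_t))$ has mean at most $(1-\eta)^2rb_T+o(b_T)$ and variance $O(b_T)$. By Chebyshev's inequality,
$$\mathbb P_{\theta_T}(A_T)\le e^{(1-\eta)rb_T}\mathbb P_{Q_T}(A_T)+\mathbb P_{\theta_T}\big(\Gamma_T>(1-\eta)rb_T\big)\to0.\qquad\square$$

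We turn to the lower bound. Let $\omega=(\omega_1,\dots,\omega_N)$ have independent standard exponential coordinates, let $\lambda$ be its law, and put $\xi_i=\omega_i-1$. Given $\omega$, let $Y_1,\dots,Y_N$ be independent Poisson variables with means $\rho\omega_i$, where $\rho\in(0,1)$. We write $\mathsf K\nu$ for the law of $Y$ when $\omega$ is instead drawn from $\nu$. The next lemma is proved in Appendix B.

**Lemma 4.4 (Information in the counts).** *If $\lambda(E)>0$, then the density $p$ of $\mathsf K\lambda(\cdot\mid E)$ with respect to $\mathsf K\lambda$ satisfies*
$$\|p\|_{L^2(\mathsf K\lambda)}^2\le\lambda(E)^{-2\sqrt\rho}.$$

**Lemma 4.5 (Pruning).** *There are universal constants $\rho\in(0,1)$ and $C_1$ with the following property. Let $\mathcal U\subset\mathbb R^N$ be finite and symmetric, with*
$$w:=\mathbb E\max_{u\in\mathcal U}\langle\xi,u\rangle\ \ge\ C_1\max_{u\in\mathcal U}|u|_2>0.$$
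*Let $E$ be a Borel set with $\lambda(E)\ge49/50$. Then there are a nonempty $\mathcal U'\subset\mathcal U$ and probability measures $\nu_0,\nu_1$ on $E$ such that $\mathrm{TV}(\mathsf K\nu_0,\mathsf K\nu_1)\le1/4$ and*
$$\max_{u\in\mathcal U'}\langle\xi,u\rangle\le\frac w{16}\quad\nu_0\text{-a.s.},\qquad \max_{u\in\mathcal U'}\langle\xi,u\rangle\ge\frac w2\quad\nu_1\text{-a.s.}$$

*Proof.* Write $d=\max_{\mathcal U}|u|_2$. If $\xi'$ is an independent copy of $\xi$, then $\xi-\xi'$ has independent symmetric exponential coordinates. By symmetry of $\mathcal U$, we have $\mathbb E\max_{\mathcal U}\langle\xi-\xi',u\rangle\le2w$. So (A5) provides nested partitions $\mathcal A_n$ of $\mathcal U$, with $\mathcal A_0=\{\mathcal U\}$ and $|\mathcal A_n|\le2^{2^n}$, such that
$$\max_{u\in\mathcal U}\sum_{n\ge0}\Big(2^{n/2}\Delta_2(A_n(u))+2^n\Delta_\infty(A_n(u))\Big)\le C_2w.\tag{4.4}$$
Here $A_n(u)$ is the cell containing $u$, $\Delta_p$ is the $\ell^p$ diameter, and $C_2\ge1$ is universal. We may assume that $\mathcal A_{\bar n}$ consists of singletons for some $\bar n$. Set
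$$\kappa=(256C_2)^{-2},\qquad\rho=\kappa^2/4,\qquad k_n=\big\lceil10^4\,4^n\,2^{\kappa2^n}\big\rceil.$$

*Step 1: the random tree.* Let $\tau(\omega)$ maximize $\langle\xi,u\rangle$ over $\mathcal U$, with ties broken by a fixed order. For a cell $A$, put $m(A)=\lambda(\tau\in A)$. When $m(A)>0$, put $\lambda_A=\lambda(\cdot\mid\tau\in A)$.

Label the root of a tree by $\mathcal U$. For $1\le n\le\bar n$, give each vertex of depth $n-1$ exactly $k_n$ children. If the vertex has label $A$, label its children independently, choosing the cell $B\in\mathcal A_n$, $B\subset A$, with probability $m(B)/m(A)$. The label of any given vertex of depth $n$ then has marginal law $m$ on $\mathcal A_n$.

Let $\nu^{(n)}$ be the average of the measures $\lambda_A$ over the vertices of depth $n$. Let $\nu=\nu^{(\bar n)}$, and let $\mathcal U'$ be the set of points labelling the leaves. We have $\nu^{(0)}=\lambda$, and the expectation of $\nu$ over the tree is $\lambda$. Also $\tau\in\mathcal U'$ holds $\nu$-a.s., so
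$$\max_{\mathcal U'}\langle\xi,u\rangle=\max_{\mathcal U}\langle\xi,u\rangle\qquad\nu\text{-a.s.}\tag{4.5}$$

*Step 2: the counts hardly notice the pruning.* Let $p_A=d\mathsf K\lambda_A/d\mathsf K\lambda$. Consider a vertex of depth $n-1$ with label $A$, whose children have labels $B_1,\dots,B_{k_n}$. Given $A$, the functions $p_{B_j}$ are independent with mean $p_A$. Lemma 4.4 and Hölder's inequality give, in $L^2(\mathsf K\lambda)$,
$$\mathbb E\Big\|\frac1{k_n}\sum_jp_{B_j}-p_A\Big\|_2^2\le\frac1{k_n}\sum_{B\in\mathcal A_n}m(B)^{1-\kappa}\le\frac{|\mathcal A_n|^\kappa}{k_n}\le10^{-4}4^{-n}.$$
Total variation is at most half the $L^2$ distance between the densities. Averaging over vertices and summing over depths, we get
$$\mathbb E\,\mathrm{TV}(\mathsf K\nu,\mathsf K\lambda)\le\frac1{200}\sum_{n\ge1}2^{-n}=\frac1{200}.\tag{4.6}$$

*Step 3: the pruned maximum is small under $\lambda$.* Fix any realization of the tree, and choose a point $u_A$ in each cell $A$. Every $u\in\mathcal U'$ satisfies
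$$u=u_{\mathcal U}+\sum_{n=1}^{\bar n}\big(u_{A_n(u)}-u_{A_{n-1}(u)}\big).$$
Since $\log k_n\le12n+\kappa2^n$, at most $\exp(12n^2+\kappa2^{n+1})$ distinct increments occur at depth $n$. Put $y_n=18n^2+\kappa2^{n+1}$. By (A4) and a union bound, outside a set of $\lambda$-measure $\sum_{n\ge1}e^{-6n^2}\le1/200$, all these increments satisfy
$$\langle\xi,u_{A_n(u)}-u_{A_{n-1}(u)}\rangle\le\sqrt{2y_n}\,\Delta_2(A_{n-1}(u))+y_n\Delta_\infty(A_{n-1}(u)).$$

There is a universal $n_0$ such that $y_n\le8\kappa2^{n-1}$ for $n>n_0$. By (4.4), these depths contribute at most $8\sqrt\kappa\,C_2w=w/32$ in total. The depths $n\le n_0$ contribute at most $C_3d$, with $C_3$ universal. By Chebyshev's inequality, $\langle\xi,u_{\mathcal U}\rangle\le10d$ outside a set of measure $1/100$. Taking $C_1=32(C_3+10)$, we conclude that
$$\lambda\Big(\max_{\mathcal U'}\langle\xi,u\rangle>w/16\Big)\le3/200.\tag{4.7}$$

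*Step 4: conditioning.* The variance bound in (A4) gives $\lambda(\max_{\mathcal U}\langle\xi,u\rangle<w/2)\le16/C_1^2\le1/100$. Define
$$E_0=E\cap\Big\{\max_{\mathcal U'}\langle\xi,u\rangle\le\frac w{16}\Big\},\qquad E_1=E\cap\Big\{\max_{\mathcal U}\langle\xi,u\rangle\ge\frac w2\Big\}.$$
The set $E_1$ does not depend on the tree, so $\mathbb E\,\nu(E_1^c)=\lambda(E_1^c)\le3/100$. By (4.6) and (4.7), some realization of the tree therefore satisfies
$$\lambda(E_0^c)+\mathrm{TV}(\mathsf K\lambda,\mathsf K\nu)+\nu(E_1^c)\le1/4.$$
Take $\nu_0=\lambda(\cdot\mid E_0)$ and $\nu_1=\nu(\cdot\mid E_1)$. The claims follow from the triangle inequality and (4.5). $\square$

We will twice need to impose a linear constraint on a class.

**Lemma 4.6.** *Let $\mathcal C$ be a nonempty convex symmetric class, and let $\Lambda$ be a linear functional that is bounded on $\mathcal C$. There is $g\in\mathcal C$ such that every $f\in\mathcal C$ can be written as $3f'+sg$, with $f'\in\mathcal C$, $\Lambda f'=0$ and $|s|\le2$.*

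*Proof.* If $\Lambda$ vanishes on $\mathcal C$, take $g=0$. Otherwise choose $g$ with $\Lambda g\ge\frac12\sup_{\mathcal C}\Lambda$, and put $s=\Lambda f/\Lambda g$ and $f'=(f-sg)/3$. $\square$

For $M\ge1$, call a convex symmetric subclass $\mathcal F'\subset\mathcal F$ *$M$-large* if there are $g_1,\dots,g_M\in\mathcal F$ such that every $f\in\mathcal F$ equals $6f'+\sum_js_jg_j$ with $f'\in\mathcal F'$ and $\sum_j|s_j|\le5$. The class $\mathcal F$ itself is $1$-large.

**Proposition 4.7 (Indistinguishable priors).** *There are universal constants $c_0,C_0>0$ such that the following holds under Assumption 3.1(i). Let $\mathcal F'$ be $M$-large, let $V_T(\theta)\ge C_0\sqrt{M/T}$, and let $0<v\le V_T(\theta)$. Then there are a finite $\mathcal G\subset\mathcal F'$, a number $t\ge c_0v$, and finitely supported priors $\pi_0,\pi_1$ on $\Theta$ with the following properties.*

*(a) Every $Q$ in either support satisfies $\|Q-\theta\|\le v$, and $Qf^2\le\theta f^2+v$ for all $f\in\mathcal F$.*

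*(b) The function $H(Q)=\max_{f\in\mathcal G}(Q-\theta)f$ is at most $t$ on $\operatorname{supp}\pi_0$ and at least $2t$ on $\operatorname{supp}\pi_1$.*

*(c) $\mathrm{TV}\big(\int Q^{\otimes T}d\pi_0,\int Q^{\otimes T}d\pi_1\big)\le1/2$.*

*Proof.* Take $\rho$ from Lemma 4.5, and let $N=\lceil400/\rho\rceil T$.

*Step 1: choice of $N$ points.* For $x\in\mathcal S^N$, let $u_f(x)=(f(x_i)-\theta f)_{i\le N}$, so that $|u_f(x)|_2\le2\sqrt N$. Define
$$W(x)=\mathbb E_\omega\sup_{f\in\mathcal F}\langle\xi,u_f(x)\rangle,$$
$$Z(x,\omega)=\sup_{f\in\mathcal F}\langle\omega,u_f(x)\rangle+\sup_{f\in\mathcal F}\Big|\sum_i\omega_i\big(f(x_i)^2-\theta f^2\big)\Big|.$$
Let $X\sim\theta^{\otimes N}$ be independent of $\omega$. Put $\overline W=\mathbb EW(X)$ and $S=\mathbb E\sup_f\sum_i\zeta_i\omega_i(f(X_i)-\theta f)$. Since $(\zeta_i\omega_i)_i$ has the law of $\xi-\xi'$, we have $S\le2\overline W$. Jensen's inequality and symmetrization give
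$$TV_T(\theta)\le NV_N(\theta)\le2S\le4\overline W.\tag{4.8}$$
By choosing $C_0$ large, we can thus make $\overline W/\sqrt{MN}$ exceed any given universal constant.

Applying (A1) conditionally on $\omega$ yields
$$\mathbb EZ(X,\omega)\le2S+8\big(S+\sqrt{2N}\big)\le32\overline W.$$
Hence there is a point $x$, fixed from now on, with
$$33W(x)\ge\mathbb E_\omega Z(x,\omega)+\overline W.\tag{4.9}$$

*Step 2: choice of the index set.* Let $\mathcal F''=\{f\in\mathcal F':\sum_i(f(x_i)-\theta f)=0\}$. By largeness and Lemma 4.6, every $f\in\mathcal F$ equals $18f''+s_0g_0+\sum_{j=1}^Ms_jg_j$. Here $f''\in\mathcal F''$, the function $g_0\in\mathcal F$ is fixed, $|s_0|\le12$ and $\sum_{j\ge1}|s_j|\le5$. Bounding the contributions of the $g_j$ by second moments gives
$$W(x)\le18\,\mathbb E\sup_{f\in\mathcal F''}\langle\xi,u_f(x)\rangle+34\sqrt{MN}.$$
For large $C_0$, (4.9) gives $W(x)\ge340\sqrt{MN}$. So some finite symmetric $\mathcal U\subset\{u_f(x):f\in\mathcal F''\}$ has $w=\mathbb E\max_{\mathcal U}\langle\xi,u\rangle\ge W(x)/21$. By (4.9),
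$$\overline W\le700w,\qquad\mathbb E_\omega Z(x,\omega)\le700w.\tag{4.10}$$
Enlarging $C_0$, we also have $w\ge2C_1\sqrt N$. By the inequalities of Chebyshev and Markov, the set
$$E=\Big\{\omega:\ N/2\le\sum_i\omega_i\le2N,\ \ Z(x,\omega)\le70000\,w\Big\}$$
has measure at least $49/50$. Apply Lemma 4.5, and let $\mathcal G\subset\mathcal F''$ contain one function for each vector in $\mathcal U'$.

*Step 3: the distributions.* Mix $\theta$ with a Bayesian bootstrap distribution [25]:
$$Q_\omega=(1-\alpha)\theta+\alpha\,\frac{\sum_i\omega_i\delta_{x_i}}{\sum_i\omega_i},\qquad\alpha=\min\Big\{1,\frac{Nv}{140000\,w}\Big\}.$$
For $\omega\in E$, the measure $Q_\omega$ satisfies (a). The vectors in $\mathcal U'$ have coordinate sum zero, so
$$H(Q_\omega)=\frac{\alpha\max_{\mathcal U'}\langle\xi,u\rangle}{\sum_i\omega_i}.$$
With $t=\alpha w/(8N)$, this is at most $t$ under $\nu_0$ and at least $2t$ under $\nu_1$. By (4.8) and (4.10), $w/N$ is at least a universal multiple of $V_T(\theta)$. Hence $t\ge c_0v$.

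*Step 4: from counts to a sample.* Given $Y$, list each $x_i$ exactly $Y_i$ times and shuffle the list. Keep its first $T$ entries, and replace each of them independently, with probability $1-\alpha$, by a fresh draw from $\theta$. If the list is too short, return an arbitrary fixed sample.

Given $\omega$ and the event $\sum_iY_i\ge T$, the output has law $Q_\omega^{\otimes T}$. For $\omega\in E$, the sum $\sum_iY_i$ is Poisson with mean at least $200T$, so this event has probability at least $49/50$. The procedure does not use $\omega$. Therefore
$$\mathrm{TV}\Big(\int Q_\omega^{\otimes T}d\nu_0,\int Q_\omega^{\otimes T}d\nu_1\Big)\le\frac14+\frac2{50}\le\frac12.$$

Finally, the measures $Q_\omega^{\otimes T}$ lie in a finite-dimensional space. The mean of a bounded random vector belongs to the convex hull of any set that carries its law. Each mixture is therefore a finite mixture of measures $Q_\omega^{\otimes T}$ for which (a) and the relevant bound in (b) hold. $\square$

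We can now prove the main results.

*Proof of Theorem 3.6.* Write $\varepsilon=\varepsilon_T$.

(i) On the event of Lemma 4.2, apply Lemma 4.1(b) with $\mu=\widehat\theta_T$, $Q=\theta$ and $\eta=\sqrt{2\varepsilon}$. It shows that $\theta$ is within $\widehat\delta_T$ of $\mathcal B_T(\widehat\theta_T)$. As $J$ is Lipschitz, $J(\theta)\in\mathcal I_T^\star$.

(ii) Fix $\eta\in(0,1)$. Choose an element of $\mathcal B_T(\theta_T)$ at which $J$ is within $\eta\varepsilon$ of its supremum. For large $T$, the two parts of Lemma 4.1 provide $h_T\in\mathcal H_\eta(\theta_T)$ such that $Q_T=(1+\varepsilon h_T)\theta_T$ satisfies
$$J(Q_T)\ge\overline J_T(\theta_T)-2\eta\varepsilon-2\varepsilon^{3/2}.$$
Exponential accuracy and Lemma 4.3 give $\mathbb P_{\theta_T}(U_T<J(Q_T))\to0$. Since $\eta$ is arbitrary, the claim for $U_T$ follows. For $L_T$, replace $J$ by $-J$.

(iii) Lemma 4.1, used in both directions, shows that the Hausdorff distance between $\mathcal B_T(\widehat\theta_T)$ and $\mathcal B_T(\theta_T)$ is at most
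$$\|\widehat\theta_T-\theta_T\|+\varepsilon\sqrt{D_T}+4\varepsilon^{3/2}.$$
By (MD), (4.2) and $T^{-1/2}=o(\varepsilon)$, both this quantity and $\widehat\delta_T$ are $o(\varepsilon)$ in probability. This proves the convergence of the endpoints. Minimality then follows from (ii). $\square$

In the next two proofs, $c=c_0/4$.

*Proof of Theorem 3.8.* Apply Proposition 4.7 with $\mathcal F'=\mathcal F$ and $v=V_T(\theta)$, and let $J=-H$. Consider the test that selects $\pi_0$ when $\widehat J>-3t/2$. By (c), its two error probabilities sum to at least $1/2$. By (b), either error forces $|\widehat J-J(Q)|\ge t/2$. $\square$

*Proof of Theorem 3.7.* Covering $\mathcal F$ in $L^2(\widehat\theta_T)$ gives $\widehat R_T\le\eta+\sqrt{M(\eta)/T}$ for every $\eta>0$. Thus $v_T\to0$, by (4.2).

Choose an infinite set $\mathbb T$ of integers on which $a_Tv_T$ is bounded away from zero. By separability and a diagonal argument, we may assume that $\Lambda f=\lim_{T\in\mathbb T}\theta_Tf$ exists for every $f$ in the span of $\mathcal F$. Note that $\sqrt T\,v_T\to\infty$ along $\mathbb T$.

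*Step 1: induction.* We construct $T_k\in\mathbb T$, together with objects $\mathcal G_k,t_k,H_k,\pi_{0,k},\pi_{1,k}$ given by Proposition 4.7 at $(T_k,\theta_{T_k},v_{T_k})$. Suppose that this has been done for all $j<k$. Put
$$\mathcal Q_k=\bigcup_{j<k}\operatorname{supp}\pi_{0,j},\qquad\eta_k=\min\Big\{\frac1k,\ \min_{j<k}\frac{t_j}4\Big\}.$$
For $T\in\mathbb T$, define
$$\mathcal F_{k,T}=\big\{f\in\mathcal F:\ \Lambda f=\theta_Tf,\ \ Qf^2\le\eta_k^2\ \text{ for all }Q\in\mathcal Q_k\cup\{\theta_T\}\big\}.$$

We claim that $\mathcal F_{k,T}$ is $M_k$-large for some $M_k$ that does not depend on $T$. Let $n=|\mathcal Q_k|+1$ and $\mu=n^{-1}(\theta_T+\sum_{Q\in\mathcal Q_k}Q)$. Cover $\mathcal F$ in $L^2(\mu)$ at radius $\eta_k/\sqrt n$, with centres $g_j$. Each $f\in\mathcal F$ equals $g_j+2f_1$ for some $j$, where $f_1=(f-g_j)/2\in\mathcal F$ satisfies all the quadratic constraints. Apply Lemma 4.6 to the class defined by these constraints and to the functional $\Lambda-\theta_T$. This gives $f=6f'+g_j+2sg$ with $f'\in\mathcal F_{k,T}$ and $|s|\le2$. The claim follows with $M_k=M(\eta_k/\sqrt n)+1$.

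For $j<k$, the linear constraint on $\mathcal G_j$ implies that $H_j(\theta_T)\to0$ along $\mathbb T$. We can therefore choose $T_k\in\mathbb T$, larger than its predecessors, such that $v_{T_k}\ge C_0\sqrt{M_k/T_k}$ and
$$H_j(\theta_{T_k})+v_{T_k}\le t_j\qquad(j<k).\tag{4.11}$$
Applying Proposition 4.7 with $\mathcal F'=\mathcal F_{k,T_k}$ completes the induction step.

*Step 2: the program.* Define
$$J(Q)=\min\Big\{0,\ \inf_{k\ge1}\big(t_k-H_k(Q)\big)\Big\}.$$
This is an $\mathcal F$-program, because $\mathcal F$ is symmetric, $0\in\mathcal F$ and $0<t_k\le1$. On $\operatorname{supp}\pi_{1,k}$, we have $J\le-t_k$.

Now let $Q\in\operatorname{supp}\pi_{0,k}$.

- For $j=k$, we have $H_k(Q)\le t_k$ by Proposition 4.7(b).
- For $j<k$, we have $H_j(Q)\le t_j$ by (4.11) and Proposition 4.7(a).
- For $j>k$, the quadratic constraints give $H_j(Q)\le2\eta_j\le t_k/2$.

Hence $J\ge-t_k/2$ on $\operatorname{supp}\pi_{0,k}$.

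*Step 3: every accurate upper endpoint is sometimes too high.* Let $[L_T,U_T]$ be exponentially accurate for $J$. The event $\{U_{T_k}\ge-t_k/2\}$ has probability $1-o(1)$ under the $\pi_{0,k}$-mixture. By Proposition 4.7(c), there are $Q_k\in\operatorname{supp}\pi_{1,k}$ with
$$\mathbb P_{Q_k}\big(U_{T_k}\ge-t_k/2\big)\ge\tfrac12-o(1).\tag{4.12}$$
Set $\theta'_{T_k}=Q_k$, and $\theta'_T=\theta_T$ for all other $T$.

*Step 4: a better competitor.* Let $f_k\in\mathcal G_k$ attain $H_k(Q_k)$, and put $\Phi_k(Q)=t_k-(Q-\theta_{T_k})f_k$. Then $J\le\Phi_k$ on all of $\Theta$, and $\Phi_k(Q_k)\le-t_k$. For $T=T_k$, define
$$U'_T=\Phi_k(\widehat\theta_T)+\varepsilon_T\sigma_{\widehat\theta_T}(f_k)+13T^{-1/2}+19\varepsilon_T^{3/2}.$$
Put $U'_T=+\infty$ for all other $T$, and $L'_T=-\infty$ for every $T$. The class $\{sf_k:|s|\le1\}$ has $\widehat R_T\le T^{-1/2}$. Lemma 4.2, applied to this class, shows that $[L'_T,U'_T]$ is exponentially accurate.

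Under $\mathbb P_{Q_k}$, the difference $\Phi_k(\widehat\theta_{T_k})-\Phi_k(Q_k)$ is centred, with variance at most $1/T_k$. Moreover, by Proposition 4.7(a),
$$\mathbb E_{Q_k}\,\sigma_{\widehat\theta_{T_k}}(f_k)^2\le Q_kf_k^2\le\eta_k^2+v_{T_k}\to0.$$
Thus $U'_{T_k}\le-t_k+o(1/a_{T_k})$ in probability. Since $t_k\ge c_0v_{T_k}$ and $\inf_ka_{T_k}v_{T_k}>0$, we have $U'_{T_k}<-3t_k/4$ with probability tending to one. Together with (4.12), this proves the theorem. $\square$

*Proof of Theorem 3.5.* Theorem 3.6 shows that (a) implies (b), and (b) clearly implies (c). If (MD) fails along a local sequence $\{\theta_T\}$, apply Theorem 3.7 with $v_T=\min\{V_T(\theta_T),1/a_T\}$. The resulting sequences $\{\theta'_T\}$ are again local to $\Theta_0$, so (c) fails. $\square$

## 5. Model classes

### 5.1. Lipschitz losses on a compact metric space

Let $(\mathcal S,d)$ be a compact metric space, and let $\mathcal F$ consist of the $1$-Lipschitz functions bounded by one. Assumption 3.1 follows from the Arzelà–Ascoli theorem. The norm is the Kantorovich–Rubinstein norm used in [14, Section 5.3]. In this setting, the hypothesis of [14, Theorem 5.4] has an exact converse at each individual distribution.

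**Corollary 5.1.** *For every $\theta_0\in\Theta$, the following are equivalent.*

*(a) $a_T\|\widehat\theta_T-\theta_0\|\to0$ in $\mathbb P_{\theta_0}$-probability.*

*(b) Every $\mathcal F$-program has an exponentially accurate interval that is minimal along all sequences with $\|\theta_T-\theta_0\|\le V_T(\theta_0)$.*

*Proof.* By Kantorovich duality, $\|\theta-\theta_0\|$ is the optimal transport cost for the metric $\min\{d,2\}$. Coupling two samples optimally, observation by observation, gives $V_T(\theta)\le V_T(\theta_0)+2\|\theta-\theta_0\|$. So (a) implies (MD) along every sequence in (b), and Theorem 3.6 applies. If (a) fails, use Theorem 3.7 with $\theta_T=\theta_0$ and $v_T=V_T(\theta_0)$. $\square$

### 5.2. Critical speeds on the cube

Let $\mathcal S=[0,1]^n$, with the same class $\mathcal F$, and put
$$b_T^{\rm crit}=\begin{cases}1,&n=1,\\ \log T,&n=2,\\ T^{1-2/n},&n\ge3.\end{cases}$$
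The classical matching estimates [2, 6, 13] state that $V_T(\theta)\le C_n\sqrt{b_T^{\rm crit}/T}$ for all $\theta$, and that Lebesgue measure attains this order. Theorem 3.5 therefore gives the following.

**Corollary 5.2.** *Let $\Theta_0$ contain Lebesgue measure. Every $\mathcal F$-program has an interval that is minimal along all sequences local to $\Theta_0$ if and only if $b_T\gg b_T^{\rm crit}$.*

For $n\ge2$, the critical speed itself lies on the side of nonexistence. This proves the claims in Example 1, since the program of Theorem 3.7 does not depend on $r$.

Below the critical speed, $\mathcal I_T^\star$ remains valid, and it remains minimal wherever (MD) holds. For instance, at every speed and in every dimension, it is minimal at each distribution supported on a line segment.

## 6. Concluding reflections on decision making

Ganguly and Sutter [14, Section 6] ask for a nearly optimal decision together with an optimal, exponentially accurate interval for its true cost. For an $\mathcal F$-program, call a data-dependent pair $(\widehat z_T,U_T)$ a *certified decision* if
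$$\limsup_{T\to\infty}\frac1{b_T}\log\sup_\theta\mathbb P_\theta\big(J(\theta,\widehat z_T)>U_T\big)\le-r.$$
Call it *minimal along* $\{\theta_T\}$ if $\mathbb P_{\theta_T}(U_T\le U'_T+\eta/a_T)\to1$ for every certified decision $(\widehat z'_T,U'_T)$ and every $\eta>0$.

Let $z_T^\star$ minimize, up to an error $1/T$, the variance-penalized cost $J(\widehat\theta_T,z)+\varepsilon_T\sigma_{\widehat\theta_T}(f_z)$ studied in [4, 20]. Attach to it the interval with endpoints
$$J(\widehat\theta_T,z_T^\star)\pm\big(\varepsilon_T\sigma_{\widehat\theta_T}(f_{z_T^\star})+\widehat\delta_T\big).\tag{6.1}$$
By Lemma 4.2, it covers $J(\theta,z_T^\star)$ with probability at least $1-e^{-rb_T}$.

**Corollary 6.1.** *Under Assumption 3.1, the statements of Theorem 3.5 are also equivalent to the following.*

*(d) Every $\mathcal F$-program has a certified decision that is minimal along all sequences local to $\Theta_0$.*

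*When they hold, $z_T^\star$ with the upper endpoint of (6.1) is such a decision.*

*Proof.* Suppose that $\{\theta_T\}$ satisfies (MD), and let
$$\psi_T=\inf_z\{J(\theta_T,z)+\varepsilon_T\sigma_{\theta_T}(f_z)\}.$$
By (4.2), the upper endpoint of (6.1) equals $\psi_T+o(\varepsilon_T)$ in probability.

Let $(\widehat z_T,U_T)$ be any certified decision, and fix $\eta\in(0,1)$. Take an $\eta$-net $g_1,\dots,g_{M(\eta)}$ of $\mathcal F$ in $L^2(\theta_T)$. Choose $h_j$ for $g_j$ as in (4.1), and let $Q_j=(1+\varepsilon_Th_j)\theta_T$. Then $\max_j\theta_T(h_jf)\ge\sigma_{\theta_T}(f)-3\eta$ for all $f\in\mathcal F$. Apply Lemma 4.3 to each of the $M(\eta)$ events $\{J(Q_j,\widehat z_T)>U_T\}$. With $\mathbb P_{\theta_T}$-probability tending to one,
$$U_T\ge\max_jJ(Q_j,\widehat z_T)\ge\psi_T-3\eta\varepsilon_T.$$
Thus (a) implies (d).

Conversely, every certificate is an accurate upper bound for $J(\theta)$. The competitor in Step 4 of the proof of Theorem 3.7 certifies the fixed decision whose cost is $\Phi_k$. Hence (d) fails whenever (a) does. $\square$

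The results have three limits. They concern bounded losses and independent observations. The necessity theorem constructs a hard program, so a particular program with additional structure may still have a minimal interval below the critical speed. Finally, the failure is established along parameters approaching the given ones, and we do not claim that it occurs at one fixed parameter. Whether the equivalence extends to Markov and diffusion data remains open.

## Appendix A. Standard results

**(A1) Symmetrization and contraction** [18, Lemma 6.3 and Theorem 4.12]. Let $G_i$ be independent bounded processes indexed by a countable set. Then
$$\mathbb E\sup\Big|\sum_i(G_i-\mathbb EG_i)\Big|\le2\,\mathbb E\sup\Big|\sum_i\zeta_iG_i\Big|,$$
$$\mathbb E\sup\Big|\sum_i\zeta_i(G_i-\mathbb EG_i)\Big|\le2\,\mathbb E\sup\Big|\sum_i(G_i-\mathbb EG_i)\Big|.$$
If the functions $\phi_i$ are $L$-Lipschitz and vanish at zero, then $\mathbb E\sup|\sum_i\zeta_i\phi_i(G_i)|\le2L\,\mathbb E\sup|\sum_i\zeta_iG_i|$.

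**(A2) Bousquet's inequality** [8]. Let $Z=\sup_g\sum_{t\le T}g(X_t)$, over a countable class of centred functions with $|g|\le1$ and variance at most $s^2$. Then
$$\mathbb P\Big(Z>\mathbb EZ+\sqrt{2y(Ts^2+2\mathbb EZ)}+y/3\Big)\le e^{-y}.$$

**(A3) Bounded differences and self-bounding functions** [7, Section 3.3 and Theorems 6.2, 6.12]. If changing one observation changes $Z$ by at most $b/T$, then $\operatorname{Var}Z\le b^2/(4T)$ and $\mathbb P(Z>\mathbb EZ+b\sqrt{y/(2T)})\le e^{-y}$. With $R=\mathbb E\widehat R_T$, we also have $\mathbb P(\widehat R_T<R-\sqrt{2yR/T})\le e^{-y}$.

**(A4) Exponential variables** [7, Section 2.4], [5]. For $u\in\mathbb R^N$,
$$\lambda\big(\langle\xi,u\rangle>\sqrt{2y}\,|u|_2+y|u|_\infty\big)\le e^{-y}.$$
If $F$ is $d$-Lipschitz for the Euclidean norm, then $\operatorname{Var}_\lambda F\le4d^2$.

**(A5) Talagrand's theorem** [27], [28, Chapter 10]. Let $\chi$ have independent coordinates with density $e^{-|x|}/2$, and let $\mathcal U\subset\mathbb R^N$ be finite. Then
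$$\gamma_2(\mathcal U,\ell^2)+\gamma_1(\mathcal U,\ell^\infty)\le C\,\mathbb E\max_{u\in\mathcal U}\langle\chi,u\rangle$$
for a universal $C$. Here $\gamma_\alpha(\mathcal U,\ell^p)$ is the infimum of $\max_u\sum_{n\ge0}2^{n/\alpha}\Delta_p(A_n(u))$ over nested partitions with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$. Taking the common refinement of two nearly optimal sequences, delayed by one level, gives a single sequence that controls both sums, as in (4.4).

**(A6) Nelson's inequality** [22]. On Gaussian space, let $\mathsf T_a$, $0\le a\le1$, multiply the Hermite chaos of order $j$ by $a^j$. Then $\|\mathsf T_ah\|_2\le\|h\|_{1+a^2}$.

## Appendix B. Auxiliary proof

*Proof of Lemma 4.4.* We first diagonalize the exponential–Poisson pair. This calculation is classical; see [11].

Let $N=1$ and $q=\rho/(1+\rho)$. Then $\mathbb P(Y=y)=(1-q)q^y$. Given $Y=y$, the variable $\omega$ is Gamma with shape $y+1$ and rate $1+\rho$. The Laguerre polynomials $P_k$ form an orthonormal basis of $L^2(\lambda)$, with generating function
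$$G_s(\omega)=\sum_{k\ge0}s^kP_k(\omega)=\frac{e^{-s\omega/(1-s)}}{1-s},\qquad0\le s<1.$$
The Laplace transform of the Gamma law gives $\mathbb E[G_s\mid Y=y]=(1-s)^y/(1-qs)^{y+1}$. Summing a geometric series,
$$\mathbb E\big[\mathbb E[G_s\mid Y]\,\mathbb E[G_t\mid Y]\big]=\frac{1-q}{(1-qs)(1-qt)-q(1-s)(1-t)}=\frac1{1-qst}.$$
Thus the variables $\mathbb E[P_k\mid Y]$ are orthogonal, with squared norms $q^k$. For general $N$, expand $h\in L^2(\lambda)$ in the product basis, with coefficients $h_{\mathbf k}$. Independence gives
$$\|\mathbb E[h\mid Y]\|_2^2=\sum_{\mathbf k}q^{|\mathbf k|}h_{\mathbf k}^2.$$

Now realize $\omega_i$ as $|g_i|^2/2$, where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^2$. On functions of $\omega_i$, the Ornstein–Uhlenbeck generator acts as $2(\omega_i\partial_i^2+(1-\omega_i)\partial_i)$. By Laguerre's equation, $\prod_iP_{k_i}(\omega_i)$ belongs to the Hermite chaos of order $2|\mathbf k|$. Hence, by (A6),
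$$\|\mathbb E[h\mid Y]\|_2=\|\mathsf T_{q^{1/4}}h\|_2\le\|h\|_{1+\sqrt q}.$$
Take $h=\mathbf 1_E/\lambda(E)$. Then $p=\mathbb E[h\mid Y]$, and
$$\|p\|_2^2\le\lambda(E)^{-2\sqrt q/(1+\sqrt q)}\le\lambda(E)^{-2\sqrt\rho}.\qquad\square$$
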